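# Exact Convergence Rates of Damped Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work concerns conjugate gradient methods with exact line search whose coefficient is a fraction of the Fletcher–Reeves one. It starts from the Riemannian subproblem solver of Deng and Mu, whose coefficient has an extra factor 2 in its denominator, and asks what this factor costs. For a constant fraction, we prove that on a convex quadratic the gradients zigzag between the extreme eigenvectors, and we find the exact rate from every starting point. Halving Fletcher–Reeves leaves a method only three times as fast as worst-case steepest descent. The coefficient of Deng and Mu behaves differently. In dimension two, its worst-case local rate at a minimizer with condition number $\kappa$ is exactly $(\sqrt{8\kappa+1}-3)/(\sqrt{8\kappa+1}+1)$. This rate is accelerated, and any larger denominator loses the acceleration. In every dimension, the same rate occurs on quadratics for an open set of starting points. From dimension seven on, however, a resonance makes the worst-case local rate on smooth functions $1-\Theta(1/\kappa)$.

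## 1 Introduction

Newton-type methods for large learning problems spend most of their time in an inner solver, often a conjugate gradient (CG) method. On a quadratic with condition number $\kappa$, CG needs on the order of $\sqrt\kappa$ iterations per digit of accuracy, whereas steepest descent needs on the order of $\kappa$. The usual proof relies on exact conjugacy, which is lost once the CG coefficient is altered.

Nonlinear CG methods nevertheless alter the coefficient routinely, to secure global convergence. Gilbert and Nocedal [9] showed that it suffices to stay below the Fletcher–Reeves (FR) coefficient [7] in absolute value. Riemannian results of this type are given in [15], and fixed fractions of FR are used in vector optimization [12]. These results do not say what the reduction costs.

Less is known about rates. Crowder and Wolfe [3] and Powell [14] showed that a wrong initial direction can make CG only linearly convergent, even on a quadratic. Das Gupta et al. [4] proved explicit bounds for FR and Polak–Ribière–Polyak on smooth strongly convex functions, but those bounds do not improve on steepest descent. Precise asymptotics exist for restarted methods. Akaike [1] proved that steepest descent zigzags between the extreme eigenvectors, at a rate that depends on the starting point. Forsythe [8] conjectured a two-cycle for longer restarts, and restart length two is settled in [2]. We know of no corresponding result for a method that keeps part of its momentum at every step.

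Deng and Mu [5] use an unusual coefficient in the CG solver of their cubic-regularized Riemannian Newton method. It is one half of the coefficient of Wei, Yao and Liu [16], and the halving is what keeps it below FR in their convergence proof. It also prevents the method from reducing to linear CG on quadratics. They give no rate for this solver, but suggest from experiments that it suits ill-conditioned data. This raises our question: *does acceleration survive the halving?*

We answer it with a resolvent expression that undamped CG conserves and whose sign survives damping. Theorem 1 gives a dimension-free bound for arbitrary adaptive damping, which interpolates between the Kantorovich and Chebyshev rates. Theorem 2 extends Akaike's theorem and shows that constant damping attains this bound from every start. Corollary 1 shows that the factor $1/2$ of [5] lies exactly at the threshold for acceleration. Theorem 3 gives the worst-case local rates on Riemannian manifolds: acceleration survives in dimension two and fails from dimension seven on.

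## 2 Notations and Preliminaries

### 2.1 Damped Conjugate Gradient

Let $f$ be a $C^2$ function on a $D$-dimensional Riemannian manifold, and write $g_k=\operatorname{grad}f(x_k)$. Starting from $p_0=-g_0$, we consider

$$
x_{k+1}=\operatorname{Exp}_{x_k}(\alpha_kp_k),\qquad p_{k+1}=-g_{k+1}+\theta_k\frac{\|g_{k+1}\|^2}{\|g_k\|^2}\,\mathcal P_kp_k. \tag{1}
$$

Here $\mathcal P_k$ is parallel transport along the step, and $\theta_k\in[0,1]$. The line search is exact, in the sense that $\alpha_k>0$, $f(x_{k+1})\le f(x_k)$ and $\langle g_{k+1},\mathcal P_kp_k\rangle=0$. Define

$$
\sigma_k=\frac{\|g_{k+1}\|}{\|g_k\|},\qquad c_k=-\frac{\langle g_{k+1},\mathcal P_kg_k\rangle}{\|g_{k+1}\|\|g_k\|}.
$$

The *constant rule* is $\theta_k=\theta\in(0,1)$. The rule $\theta_k=\tau(1+c_k)$ gives $\tau$ times the Wei–Yao–Liu coefficient. The case $\tau=1/2$ is the formula of [5], which we call the *halved rule*.

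Algorithm 3 of [5] linearizes the gradient update and takes its step length from a cubic model, and its convergence proof treats both as exact. We study the exact iteration (1). The two agree on a Euclidean quadratic with zero cubic weight.

### 2.2 The Quadratic Case

Let $f(x)=\frac12\langle x,Ax\rangle$, where $A$ has extreme eigenvalues $0<\mu<L$, and let $\kappa=L/\mu$. Put $v_k=g_k/\|g_k\|$, $w_k=-p_k/\|g_k\|$ and $q_k=\langle w_k,Aw_k\rangle$. Then (1) becomes

$$
\hat v_k:=v_k-Aw_k/q_k=\sigma_kv_{k+1},\qquad w_{k+1}=v_{k+1}+\theta_k\sigma_kw_k. \tag{2}
$$

A *state* is a pair $(v,w)$ with $\|v\|=\langle v,w\rangle=1$. Since $v_{k+1}\perp w_k$, Eq. (2) maps states to states. A *run* of (2) may begin at any state, and it is *standard* if $w_0=v_0$. With $b_k=\sigma_kq_k$ and $a_k=q_k+\theta_{k-1}\sigma_{k-1}b_{k-1}$, eliminating $w_k$ gives

$$
Av_k=a_kv_k-b_kv_{k+1}-\theta_{k-1}b_{k-1}v_{k-1}\qquad(k\ge1). \tag{3}
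$$

Let $S_k$ and $t_k=\|w_k-v_k\|$ be the sine and tangent of the angle between $v_k$ and $w_k$. From $v_{k+1}\perp w_k$ we get

$$
|c_k|\le S_k,\qquad t_{k+1}=\theta_k\sigma_k\|w_k\|,\qquad S_k=t_k/\|w_k\|. \tag{4}
$$

In dimension two, $|c_k|=S_k$.

## 3 Proposed Method of Analysis

For $z\in(0,\mu)\cup(L,\infty)$, let $R=(A-z)^{-1}$ and define

$$
Q(v,w)=z\langle v,Rv\rangle\langle w,ARw\rangle-\langle v,ARw\rangle^2,\qquad F(v,w)=Q(v,w)+\langle v,ARw\rangle .
$$

Expressions of this shape are familiar as integrals of the discrete Neumann system and of ellipsoidal billiards [13]. Along a run, write

$$
F_k=F(v_k,w_k),\quad Q_k=Q(\hat v_k,w_k),\quad B_k=\langle\hat v_k,ARw_k\rangle,\quad m_k=\langle v_k,Rv_k\rangle,\quad M_k=q_k\langle v_k,R\hat v_k\rangle .
$$

**Lemma 1 (Resolvent Identities).** *If $\|v\|=1$ and $u\perp v$, then $Q(v,u)\ge0$ and*

$$
F(v,v+\theta u)=\theta^2Q(v,u)-\theta\langle v,ARu\rangle. \tag{5}
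$$

*Every run satisfies $M_k\ge-F_k$ and*

$$
F_k=Q_k-B_k=b_k^2m_km_{k+1}-M_k(1+M_k), \tag{6}
$$

$$
F_{k+1}=\theta_kF_k-\theta_k(1-\theta_k)Q_k\le\theta_kF_k, \tag{7}
$$

$$
(q_{k+1}-z)m_{k+1}=1+M_{k+1}+\theta_kB_k,\qquad (a_{k+1}-z)m_{k+1}=1+M_{k+1}+\theta_kM_k. \tag{8}
$$

**Definition 1 (Admissible Run).** A run is *admissible* if $F_0\le0$ for all $z\in(0,\mu)\cup(L,\infty)$.

Standard runs have $F_0=0$ by Eq. (5), so they are admissible.

**Lemma 2 (Properties of Admissible Runs).** *An admissible run satisfies $F_k\le0$, $M_k\ge0$, $B_k\ge0$, $c_k\ge0$, $\mu\le q_k\le L$ and $\|w_k\|^2\le\kappa$ for all $k$.*

Both lemmas are proved in Appendix A. In particular, on an admissible run the halved rule has $\theta_k\ge1/2$, and in dimension two it has $\theta_k=(1+S_k)/2$.

## 4 Convergence Analysis

### 4.1 Preliminaries

For $\theta\in[0,1]$, let $\rho(\theta,\kappa)$ be the unique root in $(0,1)$ of

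$$
\kappa=\frac{1+\rho}{1-\rho}\cdot\frac{1+\theta\rho}{1-\theta\rho}. \tag{9}
$$

Thus $\rho(0,\kappa)=\frac{\kappa-1}{\kappa+1}$ and $\rho(1,\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. We also set

$$
\rho_*(\kappa)=\frac{\sqrt{8\kappa+1}-3}{\sqrt{8\kappa+1}+1}=1-\sqrt{2/\kappa}+\mathcal O(1/\kappa).
$$

This number solves $\kappa(1-\rho)^2=1+\rho$, which is Eq. (9) with $\theta=1/(2-\rho)$.

**Assumption 1 (Local Convergence).** Iteration (1) does not terminate, $\alpha_kp_k\to0$, and $x_k$ converges to a minimizer whose Hessian $A$ is positive definite with condition number $\kappa>1$.

**Definition 2 (Worst-case Local Rate).** For a given rule, $\mathcal R_D(\kappa)$ is the supremum of $\limsup_k\|g_k\|^{1/k}$ over all $D$-dimensional manifolds, $C^2$ objectives and iterations (1) satisfying Assumption 1.

### 4.2 Supporting Theorem

The following bound depends on the damping only through its geometric mean.

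**Theorem 1 (Rate under Arbitrary Damping).** *Consider an admissible run, with the $\theta_k\in[0,1]$ chosen in any way. Let $n\ge2$ and $\theta\in(0,1]$ satisfy $\theta_1\cdots\theta_n\ge\theta^n$. Then, for every $K>\kappa$,*

$$
\|g_{n+1}\|\le K^{3/2}\max\left\{\frac1{\sqrt\theta},\sqrt{\frac2{K-\kappa}}\right\}\rho(\theta,K)^{n-1}\|g_0\|.
$$

See Appendix B for the proof.

### 4.3 Main Results

We first treat a family of rules that contains the constant rule and, in dimension two, the halved rule.

**Theorem 2 (Exact Rate from Every Start).** *Let $\theta_k=\tau_0+\tau_1S_k$, with $0<\tau_0<1$ and $0\le\tau_1\le1-\tau_0$. Consider a standard run in which $g_0$ is not an eigenvector. Let $\mu$ and $L$ be the extreme eigenvalues on whose eigenspaces $g_0$ has a nonzero projection, and let $\kappa=L/\mu$. Then the run never terminates, and $\|g_{k+1}\|/\|g_k\|$ converges to the unique root $\rho\in(0,1)$ of*

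$$
\kappa=\frac{1+\rho}{1-\rho}\cdot\frac{1+(\tau_0-\tau_1)\rho}{1-(\tau_0+\tau_1)\rho}. \tag{10}
$$

*Moreover, $\theta_k\to\theta=\tau_0/(1-\tau_1\rho)$, and the states converge to a two-cycle. On this cycle, the projections of $v_k$ on the eigenspaces of $\mu$ and $L$ have squared norms $(1-\theta\rho)/2$ and $(1+\theta\rho)/2$.*

Appendix C contains the proof. For the constant rule, the limit is $\rho(\theta,\kappa)$. Both endpoints behave differently: at $\theta=0$ the rate depends on the initial weights, and at $\theta=1$ the run terminates.

**Corollary 1 (The Factor 1/2 Is Critical).**

1. *Let $\theta_k=\tau(1+c_k)$ with $0<\tau\le1/2$. Let $g_0$ have nonzero projections on exactly two eigenspaces, with eigenvalue ratio $\kappa>1$. Then the standard run has $\sigma_k\to\rho$, where $\kappa(1-\rho)(1-2\tau\rho)=1+\rho$. Hence $1-\rho\sim\frac{2}{(1-2\tau)\kappa}$ as $\kappa\to\infty$ if $\tau<1/2$, whereas $\rho=\rho_*(\kappa)$ if $\tau=1/2$.*
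2. *For every $A$, in any dimension, the standard run of the halved rule has $\sigma_k\to\rho_*(\kappa)$ on a nonempty open set of starting points.*

This is proved in Appendix D. The acceleration comes from feedback. Slow progress makes successive gradients nearly opposite, so $1+c_k$ approaches 2 and cancels the halving. Our last result shows that oscillations in intermediate eigenspaces can defeat this feedback forever.

**Theorem 3 (Worst-case Local Rates).**

1. *For the constant rule, $\mathcal R_D(\kappa)=\rho(\theta,\kappa)$ for every $D\ge2$.*
2. *For the halved rule, $\mathcal R_2(\kappa)=\rho_*(\kappa)$.*
3. *For the halved rule, $\mathcal R_D(\kappa)\le\rho(1/2,\kappa)$ for every $D\ge2$. There is an absolute constant $C$ such that $\mathcal R_D(\kappa)\ge1-C/\kappa$ for every $D\ge7$.*

The proof is in Appendix E. The last lower bound uses a $C^\infty$ function on $\mathbb R^D$ that equals a convex quadratic outside a small ball around $x_0$. After one step, its states follow a periodic orbit of (2), up to signs. Cycles are used to rule out acceleration of the heavy-ball method in [10]. Entering a slow orbit through a modified first step also appears in [11], for subspace optimization.

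### 4.4 Computational Complexity Analysis

The number of iterations per digit is proportional to $1/\log(1/\rho)$. Eq. (9) gives

$$
\frac1{1-\rho(\theta,\kappa)}=\Theta\big(\sqrt\kappa+(1-\theta)\kappa\big).
$$

Constant damping therefore preserves acceleration exactly when $1-\theta=\mathcal O(\kappa^{-1/2})$. The table evaluates $1-\rho$ from the formulas above.

| Method | Large $\kappa$ | $\kappa=10^2$ | $\kappa=10^4$ |
|---|---|---|---|
| Steepest descent, worst case | $2/\kappa$ | 0.0198 | 0.00020 |
| One half of FR | $6/\kappa$ | 0.0544 | 0.00060 |
| Halved rule, on its two-cycle | $\sqrt{2/\kappa}$ | 0.137 | 0.0141 |
| Chebyshev bound for linear CG | $2/\sqrt\kappa$ | 0.182 | 0.0198 |

## 5 Conclusion

We have determined the exact cost of damping the FR coefficient by a constant. For the coefficient of Deng and Mu, the cost in dimension two is asymptotically a factor $\sqrt2$ against the Chebyshev bound. From dimension seven on, it is a factor of order $\sqrt\kappa$ in the worst case over smooth functions. Two cases for the halved rule remain open: dimensions three to six, and the worst case over standard runs on exactly quadratic functions in dimension at least three. In both, our results place the rate between $\rho_*(\kappa)$ and $\rho(1/2,\kappa)$.

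## A Appendix: Proof of Lemmas 1 and 2

### A.1 Proof of Lemma 1

We use $AR=\mathrm{Id}+zR$ throughout. Let $\|v\|=1$ and $u\perp v$. If $0<z<\mu$, then $R\succ0$ and

$$
\langle v,ARu\rangle^2=z^2\langle v,Ru\rangle^2\le z^2\langle v,Rv\rangle\langle u,Ru\rangle\le z\langle v,Rv\rangle\langle u,ARu\rangle .
$$

If $z>L$, then $R\prec0$ and

$$
\langle v,ARu\rangle^2\le\langle v,ARv\rangle\langle u,ARu\rangle\le z\langle v,Rv\rangle\langle u,ARu\rangle.
$$

So $Q(v,u)\ge0$ in both cases. With $X=z\langle v,Rv\rangle$, $B=\langle v,ARu\rangle$ and $Y=\langle u,ARu\rangle$,

$$
F(v,v+\theta u)=X(1+X+2\theta B+\theta^2Y)-(1+X+\theta B)(X+\theta B)=\theta^2(XY-B^2)-\theta B,
$$

which is Eq. (5).

Next, let $\Gamma(x,y)=\langle x,Rx\rangle\langle y,Ry\rangle-\langle x,Ry\rangle^2$. It is nonnegative because $R$ is definite. For every $x$,

$$
\Gamma(x,Aw_k)=q_k\langle x,Rx\rangle+Q(x,w_k).
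$$

Since $Aw_k=q_k(v_k-\hat v_k)$, we have

$$
\Gamma_k:=\Gamma(v_k,Aw_k)=\Gamma(\hat v_k,Aw_k)=b_k^2m_km_{k+1}-M_k^2,
$$

$$
M_k=q_km_k-\langle v_k,ARw_k\rangle=q_k\langle\hat v_k,R\hat v_k\rangle+B_k. \tag{11}
$$

Subtracting gives $\Gamma_k-M_k=F_k=Q_k-B_k$. This proves Eq. (6) and $M_k\ge-F_k$.

Eq. (5) with $v=v_{k+1}$ and $u=\sigma_kw_k$ gives $F_{k+1}=\theta_k^2Q_k-\theta_kB_k$, and Eq. (7) follows.

Finally, $\langle v_{k+1},ARw_{k+1}\rangle=1+zm_{k+1}+\theta_kB_k$, so Eq. (11) at index $k+1$ gives the first identity in (8). Adding $\theta_k\sigma_kb_km_{k+1}$ to both sides and using Eq. (11) at index $k$ gives the second. ∎

### A.2 Proof of Lemma 2

Eq. (7) gives $F_k\le0$ by induction. Hence $M_k\ge-F_k\ge0$ and $B_k=Q_k-F_k\ge0$. Define

$$
J_k:=\lim_{z\to\infty}zM_k=\langle v_k-w_k,Aw_k\rangle=b_kc_k. \tag{12}
$$

Then $J_k\ge0$. Therefore $c_k\ge0$ and $q_k\le\langle v_k,Aw_k\rangle\le\sqrt{Lq_k}$. It follows that $\mu\le\mu\|w_k\|^2\le q_k\le L$. ∎

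## B Appendix: Proof of Theorem 1

Assume $g_{n+1}\ne0$. Put $\delta=\mu(K-\kappa)/(K+1)$, $z_-=\mu-\delta$ and $z_+=L+\delta$. Then $z_+/z_-=K$ and $z_+/\delta\le2K^2/(K-\kappa)$. A superscript $\pm$ means $z=z_\pm$. Note that $1/z_+\le|m_k^\pm|\le1/\delta$.

Let $\pi_-=K/(K+1)$, $\pi_+=1/(K+1)$ and $\omega=(K-1)/(K+1)$. These satisfy

$$
\pi_-|y-z_-|+\pi_+|y-z_+|=\omega y\qquad(z_-\le y\le z_+). \tag{13}
$$

For $k\ge1$, define

$$
s_k^\pm=\frac{1+M_k^\pm}{q_k|m_k^\pm|},\qquad s_k=\pi_-s_k^-+\pi_+s_k^+ .
$$

Eq. (6) and $F_k\le0$ give

$$
\sigma_k^2|m^\pm_{k+1}|\le(s_k^\pm)^2|m_k^\pm|,\qquad \frac{M_k^\pm}{|m_{k+1}^\pm|}\ge\frac{\sigma_k^2q_k}{s_k^\pm}. \tag{14}
$$

**First estimate.** Multiply the first inequality in (14) over $k$. Combining the two signs by the weighted arithmetic–geometric mean inequality gives

$$
\prod_{k=1}^n\sigma_k\le\sqrt{z_+/\delta}\,\prod_{k=1}^ns_k. \tag{15}
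$$

**Second estimate.** The right sides in (8) are positive, so $q_k$ and $a_k$ lie in $(z_-,z_+)$. Eqs. (8) and (14) give

$$
q_ks_k^\pm\le|q_k-z_\pm|,\qquad q_{k+1}s_{k+1}^\pm+\theta_k\sigma_k^2q_k/s_k^\pm\le|a_{k+1}-z_\pm|.
$$

Average these with weights $\pi_\pm$, using Eq. (13) and the convexity of $1/s$. The first yields $s_k\le\omega$. Put $E_k=q_k(1/s_k-\omega)>0$ and $\varphi(s)=s(\omega-s)/(1-\omega s)$. Since $a_{k+1}=q_{k+1}+\theta_k\sigma_k^2q_k$, the second yields

$$
0<\theta_k\sigma_k^2E_k\le q_{k+1}(\omega-s_{k+1})=\varphi(s_{k+1})E_{k+1}\qquad(1\le k\le n).
$$

We multiply over $k$ and use $E_1\ge\mu(1-\omega^2)/\omega$ and $q_{n+1}\le L$ to obtain

$$
\prod_{k=1}^n\theta_k\sigma_k^2\le\frac{\kappa\omega^2}{1-\omega^2}\prod_{k=2}^n\varphi(s_k)\le K^2\prod_{k=2}^n\varphi(s_k). \tag{16}
$$

**Combining the estimates.** Let $\rho=\rho(\theta,K)$, so that $\omega=(1+\theta)\rho/(1+\theta\rho^2)$ and $\varphi(\rho)=\theta\rho^2$. The function

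$$
\frac{d\log\varphi}{d\log s}=1-\frac{s(1-\omega^2)}{(\omega-s)(1-\omega s)}
$$

decreases on $(0,\omega)$. At $s=\rho$ it equals $1-\frac{1-\theta^2\rho^2}{\theta(1-\rho^2)}\le0$. So $\log\varphi$ is concave in $\log s$, and $\varphi$ decreases on $[\rho,\omega)$.

Let $\bar s$ be the geometric mean of $s_2,\dots,s_n$. If $\bar s\le\rho$, then Eq. (15) gives $\prod_{k=1}^n\sigma_k\le\sqrt{z_+/\delta}\,\rho^{n-1}$. If $\bar s>\rho$, then Eq. (16) and Jensen's inequality give

$$
\theta^n\prod_{k=1}^n\sigma_k^2\le K^2\varphi(\bar s)^{n-1}\le K^2(\theta\rho^2)^{n-1}.
$$

Finally, $\sigma_0\le\sqrt\kappa$ because $f$ does not increase. The stated bound follows in both cases. ∎

## C Appendix: Proof of Theorem 2

Restrict $A$ to the span of the spectral projections of $g_0$. The eigenvalues are then simple, and no eigencoordinate of $g_0$ vanishes. Lemma 2 gives $S_k^2\le1-1/\kappa$, so $\theta_k$ stays in a compact subset of $(0,1)$. Also $\sigma_k\le\sqrt\kappa$.

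### C.1 A Monotone Quantity

Eqs. (2) and (12) give

$$
J_{k+1}=-\theta_k\sigma_k\langle Aw_k,\,v_{k+1}+\theta_k\sigma_kw_k\rangle=\theta_kJ_k+\theta_k(1-\theta_k)\sigma_kb_k. \tag{17}
$$

Since $g_0$ is not an eigenvector, $\sigma_0>0$. By induction, $J_k>0$ and hence $\sigma_k>0$ for all $k\ge1$. So the run never terminates.

Let $\psi(t)=t^{1-\tau_0}\exp(-\tau_1\operatorname{arsinh}t)$. The derivative of $\log\psi$ with respect to $\log t$ is decreasing, and it equals $1-\theta_k$ at $t_k$. Hence

$$
\psi(t_{k+1})/\psi(t_k)\le(t_{k+1}/t_k)^{1-\theta_k}.
$$

For $k\ge1$, put $\Lambda_k=J_k/\psi(t_k)$ and $\chi_k=\theta_k\sigma_k/c_k$. By Eq. (4), $t_{k+1}/t_k=\chi_kc_k/S_k$. Therefore Eq. (17) gives

$$
\frac{\Lambda_{k+1}}{\Lambda_k}\ge\frac{\theta_k+(1-\theta_k)\chi_k}{\chi_k^{1-\theta_k}}\cdot\left(\frac{S_k}{c_k}\right)^{1-\theta_k}.
$$

Both factors are at least 1, and the first equals 1 only at $\chi_k=1$. Moreover, $\Lambda_k\le b_kt_k/\psi(t_k)$ is bounded. Consequently $\chi_k\to1$ and $c_k/S_k\to1$.

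Since $t/\psi(t)\to0$ as $t\to0$, the bound $\Lambda_k\ge\Lambda_1>0$ also keeps $t_k$, $b_k$ and $\sigma_k$ away from zero.

### C.2 The Limit Runs

The states are bounded, and the iteration is continuous at their accumulation points. A run started at an accumulation point has $\chi_k=1$ and $c_k=S_k$ throughout. So $t_k$ and $J_k$ are constant on it. It follows that $S$, $\theta$, $\sigma=S/\theta$, $b$ and $q$ are constant too.

On such a run, write $w_k=v_k+tu_k$, where $u_k\perp v_k$ is a unit vector. The unit vector $v_{k+1}$ is orthogonal to $w_k$ and satisfies $\langle v_{k+1},v_k\rangle=-S$. This forces

$$
v_{k+1}=-Sv_k+\sqrt{1-S^2}\,u_k,\qquad u_{k+1}=\frac{w_k}{\|w_k\|}=\sqrt{1-S^2}\,v_k+Su_k.
$$

This transformation is a reflection, so the run has period two. By Eq. (3), the vectors $v_k+v_{k+1}$ and $v_k-v_{k+1}$ are eigenvectors, with eigenvalues

$$
\lambda'=a-(1+\theta)b=q(1-\sigma)(1-\theta\sigma),\qquad \lambda''=a+(1+\theta)b=q(1+\sigma)(1+\theta\sigma). \tag{18}
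$$

The squared coordinates of $v_k$ along them are $(1-S)/2$ and $(1+S)/2$.

Since $\lambda'>0$ and $\theta\sigma=S<1$, we have $\sigma<1$. Substituting $\theta=\tau_0/(1-\tau_1\sigma)$ shows that $\sigma$ solves Eq. (10) with $\lambda''/\lambda'$ in place of $\kappa$. The right side of (10) is strictly increasing, so each pair of eigenvalues allows only finitely many states.

Thus the original run has finitely many accumulation states, and the distance between its states $k$ and $k+2$ tends to zero. It therefore converges to a single two-cycle.

### C.3 Identification of the Eigenvalues

Let $\lambda\in\{\mu,L\}$, and let $\xi_k$ be the corresponding coordinate of $v_k$. Since $F_0=0$, we have $Q_0=B_0$. Lemma 1 then gives, for $k\ge1$,

$$
M_k\ge-F_k\ge(1-\theta_0)\,\theta_0\cdots\theta_{k-1}B_0.
$$

Multiply by $|\lambda-z|$ and let $z\to\lambda$ from outside $[\mu,L]$. Both sides are nonnegative, so

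$$
b_k|\xi_k\xi_{k+1}|\ge(1-\theta_0)\,\theta_0\cdots\theta_{k-1}\,\lambda\,|1-\lambda/q_0|\,\xi_0^2>0. \tag{19}
$$

Suppose $\lambda\notin[\lambda',\lambda'']$. By Eq. (3), $\xi_k$ obeys a linear recurrence whose characteristic polynomial converges to $r^2-\frac{a-\lambda}{b}r+\theta$. Eq. (18) gives $|a-\lambda|/b>1+\theta$. So one root has modulus above 1, and the other has modulus below $\theta$.

Poincaré's theorem [6] states that, if the limiting roots have distinct moduli, then $\xi_{k+1}/\xi_k$ converges to one of them unless $\xi_k$ is eventually zero. As $\xi_k$ is bounded and nonzero, the limit is the smaller root. Then $\lim|\xi_k\xi_{k+1}|^{1/k}<\theta^2<\theta$, which contradicts Eq. (19). Hence $\lambda'=\mu$ and $\lambda''=L$. ∎

## D Appendix: Proof of Corollary 1

In part 1 the run lies in a plane, so $c_k=S_k$ by Lemma 2. Theorem 2 applies with $\tau_0=\tau_1=\tau$.

For part 2, the ratios $\sigma_k$ depend only on the norms of the spectral projections of $g_0$. We may therefore assume that the spectrum is simple. Compose (2) with the sign change of the coordinate of $L$. By part 1, runs in the extreme plane converge to a fixed point of this smooth map. It suffices to show that this point attracts in the full state space, because its basin is then open. Sign symmetry makes the Jacobian there block diagonal.

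The block of an intermediate eigenvalue $\lambda$ has determinant $\theta<1$ and trace $(a-\lambda)/b$. By Eq. (18), the trace has modulus below $1+\theta$. Both eigenvalues of the block therefore lie in the open unit disc.

In the extreme plane, let $X$ be the squared $\mu$-coordinate of $v$. Let $W$ be the product of the $\mu$-coordinates of $v$ and $w$, and put $\ell=\log\frac X{1-X}$. Eq. (2) and $v^+\perp w$ give

$$
\ell^+=\ell-2\log\frac W{1-W},\qquad W^+=X^++\theta\left(W-\frac1{1+\kappa e^{\ell^+}}\right),
$$

where $2\theta=1+\sqrt{(1-X)(1-X^+)}-\sqrt{XX^+}$. At the fixed point,

$$
W=\tfrac12,\quad X=\tfrac{1-S}2,\quad \theta=\tfrac{1+S}2,\quad S=\theta\rho,\quad (1+\kappa e^\ell)^{-1}=\tfrac{1-\rho}2.
$$

Differentiation gives $d\ell^+=d\ell-8\,dW$ and $dW^+=\Delta\,dW+\frac G4\,d\ell^+$, with

$$
\Delta=\theta-S(1-S)\in(0,1),\qquad G=1-S+\theta(1-\rho^2)>0.
$$

This block has determinant $\Delta$ and trace $1+\Delta-2G$. Since $1+\Delta-G=S^2+\theta\rho^2>0$, the trace has modulus below $1+\Delta$. Its eigenvalues also lie in the open unit disc. ∎

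## E Appendix: Theorem 3

### E.1 Supporting Lemmas for Theorem 3

**Lemma 3 (Reduction to Admissible Runs).** *Consider the constant or halved rule under Assumption 1, and fix $n$ and $r>0$. Suppose every admissible run of that rule for $A$ either terminates within $n$ steps or has $\|g_n\|<r^n\|g_0\|$. Then iteration (1) has $\limsup_k\|g_k\|^{1/k}\le r$.*

*Proof.* Use a smooth orthonormal frame near the minimizer. Parallel transport becomes an orthogonal matrix $O_k\to\mathrm{Id}$. Integrating the Hessian along the step gives symmetric matrices $A_k\to A$ such that

$$
\sigma_kO_k^Tv_{k+1}=v_k-\frac{A_kw_k}{\langle w_k,A_kw_k\rangle},\qquad w_{k+1}=v_{k+1}+\theta_k\sigma_kO_kw_k .
$$

For large $k$, the fraction has norm at most $C_1/\|w_k\|\le C_1$. So $\sigma_k$ is bounded.

We claim that $w_k$ is bounded. For the constant rule, $\|w_k\|\le\sum_{j\le k}\theta^{k-j}\|g_k\|/\|g_j\|$. These ratios are bounded, because $f$ decreases and the minimizer is nondegenerate. For the halved rule,

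$$
\theta_k=\tfrac14\|O_k^Tv_{k+1}-v_k\|^2\le C_1^2/\|w_k\|^2,
$$

which bounds $w_{k+1}$. Since $c_k\le S_k$, both rules then have $\limsup\theta_k<1$.

Define $F_k$ using the limit matrix $A$. Eq. (5) with $u=\sigma_kO_kw_k$, followed by the first identity in (6), gives

$$
F_{k+1}\le\theta_k\big[Q(\sigma_kv_{k+1},O_kw_k)-\langle\sigma_kv_{k+1},ARO_kw_k\rangle\big]=\theta_kF_k+o(1).
$$

Hence $\limsup F_k\le0$ for each $z$.

Suppose $\|g_{k+n}\|\ge r^n\|g_k\|$ for infinitely many $k$. In these windows the ratios $\sigma_j$ are bounded away from zero. A subsequence of the windows therefore converges to $n$ steps of an admissible run with $\|g_n\|\ge r^n\|g_0\|$. This contradicts the hypothesis. ∎

Slow orbits will be built from the following system, in which $X>0$, $y\in\mathbb R$ and $Z_1,\dots,Z_5\in\mathbb C\setminus\{0\}$:

$$
\dot X=-2yX,\qquad \dot Z_j=i\Omega_jZ_j-2y|Z_j|,\qquad \dot y=2X+\sum_{j=1}^5\big(3\operatorname{Re}Z_j-|Z_j|\big). \tag{20}
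$$

Let $\Phi\in\mathbb R^{12}$ be the change of $(X,Z,y)$ over time $2\pi$. We regard it as a function of the initial value and of $\Omega\in(0,\infty)^5$.

**Lemma 4 (A Regular Periodic Solution).** *The map $\Phi$ has a zero at which its derivative is surjective.*

*Proof.* We use a Lyapunov–Schmidt reduction at small amplitude.

**Reduction.** Replace $(X,Z,y)$ by $\varepsilon(X,Z,y)$, and temporarily allow complex frequencies. The equation for $y$ is unchanged, and the others become

$$
\dot X=-2\varepsilon yX,\qquad \dot Z_j=(ij+\varepsilon\nu_j)Z_j-2\varepsilon y|Z_j|,\qquad\nu_j\in\mathbb C .
$$

Write $\zeta_j=Z_j(0)$, and let a bar denote the mean over $[0,2\pi]$. The solution is periodic if

$$
\mathcal G:=\Big(\overline{\dot y},\ \ \bar y,\ \ \big(\nu_j-2\,\overline{y|Z_j|/Z_j}\big)_{j=1}^5\Big)=0 .
$$

At $\varepsilon=0$ we have $Z_j=\zeta_je^{ijt}$, and $X$ is constant. The three conditions then determine $X(0)=\frac12\sum|\zeta_j|$, $y(0)$ and $\nu$ in turn, with an invertible triangular Jacobian. The implicit function theorem gives periodic solutions, and values $\nu(\zeta,\varepsilon)$, depending smoothly on $(\zeta,\varepsilon)$. At $\varepsilon=0$,

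$$
y=\sum_jy_j,\qquad y_j=\frac3j\operatorname{Im}(\zeta_je^{ijt})=2\operatorname{Re}(\gamma_je^{ijt}),\qquad\gamma_j=\frac{3\zeta_j}{2ij}.
$$

It remains to solve $\operatorname{Re}\nu=0$.

**Expansion.** Write $Z_j=U_j+iV_j$ and $\Omega_j=j+\varepsilon\operatorname{Im}\nu_j$. Averaging the identity $\frac d{dt}|Z_j|=\varepsilon|Z_j|\operatorname{Re}\nu_j-2\varepsilon yU_j$ gives

$$
\overline{|Z_j|}\,\operatorname{Re}\nu_j=2\,\overline{yU_j}. \tag{21}
$$

The right side vanishes at $\varepsilon=0$, so both sides are $\mathcal O(\varepsilon)$. Let $\equiv$ denote equality up to $\mathcal O(\varepsilon^2)$. Then

$$
\dot V_j\equiv\Omega_jU_j,\qquad \dot U_j\equiv-\Omega_jV_j-2\varepsilon|\zeta_j|y .
$$

Recall that $\bar y=0$, that $\overline{yU_j}=\mathcal O(\varepsilon)$, and that $X$ is constant up to $\mathcal O(\varepsilon)$. Averaging the derivatives of $U_j$ and $XU_j$ therefore gives $\overline{V_j}\equiv\overline{XV_j}\equiv0$. Averaging the derivatives of $V_lV_j$ and $U_lU_j$ gives

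$$
\Omega_l\overline{U_lV_j}+\Omega_j\overline{U_jV_l}\equiv0,\qquad \Omega_j\overline{U_lV_j}+\Omega_l\overline{U_jV_l}\equiv0 .
$$

Hence $\overline{U_lV_j}\equiv0$ for all $l$ and $j$.

Since $\dot y=3\sum_lU_l+\mathcal O(\varepsilon)$, we also have $\frac d{dt}\sum_l|Z_l|\equiv-\frac23\varepsilon y\dot y$. So $\sum_l|Z_l|\equiv\text{const}-\varepsilon y^2/3$. Substituting these facts into the equation for $\dot y$ yields

$$
\Omega_j\overline{yU_j}\equiv-\overline{\dot yV_j}\equiv-\frac\varepsilon3\,\overline{y^2V_j}\equiv-\frac{\varepsilon j}9\,\overline{y^2y_j}.
$$

By Eq. (21), $\varepsilon^{-1}\operatorname{Re}\nu_j$ extends smoothly to $\varepsilon=0$, with value $-\frac2{9|\zeta_j|}\overline{y^2y_j}$.

**A regular zero.** Let $*$ denote complex conjugation. Put $T_{ll}=\operatorname{Re}(\gamma_l^2\gamma_{2l}^*)$, and $T_{lj}=2\operatorname{Re}(\gamma_l\gamma_j\gamma_{l+j}^*)$ for $l<j$. At $\varepsilon=0$,

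$$
\frac12\big(\overline{y^2y_j}\big)_{j=1}^5=
\begin{pmatrix}2&1&1&0&1&0\\1&1&0&2&0&1\\0&1&1&0&0&1\\0&0&1&1&1&0\\0&0&0&0&1&1\end{pmatrix}T,\qquad T=(T_{11},T_{12},T_{13},T_{22},T_{14},T_{23})^T.
$$

The matrix has rank 5, and its kernel is spanned by $(1,-2,1,0,-1,1)^T$. The choice

$$
\gamma=\big(1,\ 2,\ -1+i,\ i,\ -\tfrac32-i\big)
$$

gives $T=(2,-4,2,0,-2,2)^T$, which lies in this kernel.

The derivative of $\gamma\mapsto T$ is surjective there. To see this, differentiate $T_{11}$, $T_{12}$, $(T_{13},T_{22})$ and $(T_{14},T_{23})$ with respect to $\gamma_2,\gamma_3,\gamma_4,\gamma_5$. The result is block triangular. The first two diagonal blocks are surjective because $\gamma_1,\gamma_2\neq0$. The last two are surjective because the pairs

$$
(\gamma_1\gamma_3,\gamma_2^2)=(-1+i,\,4),\qquad(\gamma_1\gamma_4,\gamma_2\gamma_3)=(i,\,-2+2i)
$$

are linearly independent over $\mathbb R$.

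Consequently, for a fixed small $\varepsilon>0$, the map $\zeta\mapsto\operatorname{Re}\nu$ has a zero with surjective derivative. At this zero, $(\mathcal G,\operatorname{Re}\nu)$ is a submersion in the initial value and $\nu$. So $\mathcal G$ restricted to $\operatorname{Re}\nu=0$ is a submersion as well. Up to the factor $\varepsilon$, the components of $\Phi$ are

$$
2\pi\overline{\dot y},\qquad X(0)\big(e^{-4\pi\varepsilon\bar y}-1\big),\qquad \zeta_j\Big(e^{2\pi\varepsilon(\nu_j-2\overline{y|Z_j|/Z_j})}-1\Big).
$$

Hence $\Phi$ vanishes there and has surjective derivative. ∎

**Lemma 5 (Slow Orbits).** *There is a constant $C$ with the following property. For every sufficiently small $\mu>0$, there is a $7\times7$ matrix $A$ with extreme eigenvalues $\mu$ and $1$, and a run of (2) with the halved rule, such that $w_0\ne v_0$ and $\lim\|g_k\|^{1/k}\ge1-C\mu$.*

*Proof.* Let $h=2\pi/N$ and $\omega_j=\Omega_j/2$, and set

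$$
A=\operatorname{diag}\big(\mu,\ h^2\omega_1^2/4,\ \dots,\ h^2\omega_5^2/4,\ 1\big).
$$

In this proof, subscripts $0,\dots,6$ denote coordinates. Parametrize the states with $v_0,v_6>0$ by

$$
v_j=h\xi_j\ \ (0\le j\le5),\qquad w_j=\eta_j\ \ (1\le j\le5),\qquad W:=\sum_{j=0}^5v_jw_j=\frac12+\frac{hy}4 .
$$

These equations determine $w_0$. The other coordinates are $v_6=\sqrt{1-h^2\|\xi\|^2}$ and $w_6=(1-W)/v_6$.

First take $\mu=0$, for which (2) is still defined. The following expansions are uniform on compact sets of $(\xi,\eta,y,\Omega)$. We have $q=w_6^2+\mathcal O(h^2)$, and so

$$
\sigma v_6^+=-1-hy+\mathcal O(h^2),\qquad \sigma=1+hy+\mathcal O(h^2),
$$

$$
1-\theta=\tfrac14\|v+v^+\|^2=h^2\|\xi\|^2+\mathcal O(h^3).
$$

Eq. (2) also gives

$$
W^+=h^2\|\xi^+\|^2+\theta\Big(W-\frac{h^2}{4q}\sum_{j=1}^5\omega_j^2\eta_j^2\Big).
$$

Change the sign of coordinate 6 after each step, which commutes with the iteration. One step is then an Euler step of length $h$, with error $\mathcal O(h^2)$, for

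$$
\dot\xi_0=-y\xi_0,\quad \dot\xi_j=-\omega_j^2\eta_j-y\xi_j,\quad \dot\eta_j=\xi_j+y\eta_j,\quad \dot y=2\|\xi\|^2-4\sum_{j=1}^5\omega_j^2\eta_j^2 .
$$

In the variables $X=\xi_0^2$ and $Z_j=(\xi_j+i\omega_j\eta_j)^2$, this is Eq. (20). These variables determine the state up to coordinate sign changes, so the discrete iteration is also well defined in them.

Let $\Phi_{N,\mu}$ be the change of $(X,Z,y)$ after $N$ steps. By the convergence of Euler's method, $\Phi_{N,0}\to\Phi$ uniformly near the zero from Lemma 4. Choose a small closed 12-dimensional ball centered at that zero on which $\Phi$ is a diffeomorphism. Fix $N$ so large that $\Phi_{N,0}$ has nonzero Brouwer degree on this ball. By continuity, so does $\Phi_{N,\mu}$ for all small $\mu>0$, and it therefore has a zero in the ball.

The corresponding run is $N$-periodic up to sign changes of coordinates $1,\dots,6$. Each step multiplies coordinate 0 of the gradient by $1-\mu w_0/(qv_0)$. By compactness, $|w_0/(qv_0)|\le C$ with $C$ independent of $\mu$. Since $v_0$ is positive and periodic, $\lim\|g_k\|^{1/k}\ge1-C\mu$. Finally, $w\neq v$, because $v_6$ is near $1$ and $w_6$ is near $1/2$. ∎

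### E.2 Main Proof of Theorem 3

**Upper bounds.** Theorem 1 and Lemma 3, with $K\downarrow\kappa$, give the upper bound in part 1. They also give the upper bound in part 3, since admissible runs of the halved rule have $\theta_k\ge1/2$.

For part 2, fix $r\in(\rho_*,1)$. Suppose that for every $n$ some admissible planar run has $\|g_{n+1}\|\ge r^{n+1}\|g_0\|$. Let $\bar\theta$ and $\bar\sigma$ be the geometric means of its $\theta_k$ and $\sigma_k$ over $1\le k\le n$. Then $\liminf_n\bar\sigma\ge r$. Eq. (4) and Lemma 2 give

$$
\prod_{k=2}^{n+1}S_k=(\bar\theta\bar\sigma)^n\frac{\|w_1\|}{\|w_{n+1}\|}\ge\frac{(\bar\theta\bar\sigma)^n}{\sqrt\kappa}.
$$

Since $2\theta_k=1+S_k$ and the geometric mean is superadditive,

$$
2^{1+1/n}\,\bar\theta\ge\Big(\prod_{k=2}^{n+1}(1+S_k)\Big)^{1/n}\ge1+\kappa^{-1/(2n)}\,\bar\theta\bar\sigma .
$$

Thus $\liminf_n\bar\theta\ge1/(2-r)>\theta_*$, where $\theta_*=1/(2-\rho_*)$. Theorem 1 then gives $r\le\rho(\theta_*,\kappa)=\rho_*$, a contradiction. So Lemma 3 applies for some $n$, and $\mathcal R_2(\kappa)\le\rho_*$.

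**Lower bounds.** Those in parts 1 and 2 follow from Theorem 2 and Corollary 1.

For part 3, let $\kappa$ be large. Take the matrix $A$ and the initial state $(v,w)$ from Lemma 5, with $\mu=1/\kappa$. Put

$$
u=w-v,\qquad x_1=A^{-1}v,\qquad g_0=\frac{u}{2\|u\|^2},\qquad x_0=x_1+g_0 .
$$

Let $f_A(x)=\frac12\langle x,Ax\rangle$. Since $g_0\perp Ax_1$, the point $x_1$ minimizes $f_A$ on the line through $x_0$ and $x_1$, and $f_A(x_0)>f_A(x_1)$.

Choose a smooth function $\Psi\ge0$ with $\nabla\Psi(x_0)=g_0-Ax_0$, supported in a ball around $x_0$ that misses $\{f_A\le f_A(x_1)\}$. Set $f=f_A+\Psi$.

Run (1) from $x_0$, minimizing $f$ globally along each search ray. The first step ends at $x_1$, with $g_1=v$, $c_0=0$ and $\theta_0=1/2$. Hence

$$
-p_1=v+\frac{g_0}{2\|g_0\|^2}=w .
$$

We have $f\ge f_A$, with equality on $\{f_A\le f_A(x_1)\}$. All later line searches therefore agree with those for $f_A$, and the iteration follows the run of Lemma 5. That run converges to zero, because it is periodic up to scale and signs and $f_A$ strictly decreases. So Assumption 1 holds, and $\mathcal R_7(\kappa)\ge1-C/\kappa$.

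Adding inactive coordinates covers $D>7$, and enlarging $C$ covers the remaining values of $\kappa$. ∎
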